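\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\fb}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\code}{\mathcal{C}_n}
\newcommand{\ent}[1]{\widehat{C}^{n,#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\wt}{w_H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Late Second Codeword Certifies the First: \\ Sharp Confidence Bounds for Every Binary Code on Symmetric Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The posterior probability that a decoding is correct involves a sum over the whole codebook, so receivers estimate it from a short list. Existing justifications for doing so rest on a random codebook model or on the weight spectrum of the code. We show that the first two entries of the maximum likelihood list provide a guarantee for every binary code, at every blocklength and every rate.

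On the binary-input Gaussian channel, the probability that the first entry is wrong and yet leads the second by at least $g$ nats of log-likelihood is at most $e^{-g/2}$ times the block error rate. On any binary-input memoryless symmetric channel, the same holds with an extra factor $e^{\Lambda}$, conditioned on any realization of the soft information whose reliabilities are at most $\Lambda$. Both bounds are asymptotically attained. Whatever the reliabilities, the probability is at most $2ne^{-g/2}$ at blocklength $n$. On the binary symmetric channel, a large ratio of the two likelihood ranks gives a similar guarantee without knowledge of the crossover probability.

As a consequence, if the minimum distance grows faster than $\sqrt n\ln n$ and the symmetric channel is fixed, with a log-likelihood ratio of finite nonzero variance, then two list entries determine the exact posterior of the first up to vanishing mean absolute error. The first rank alone cannot certify a decoding uniformly over linear codes.
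\end{abstract}

\section{Introduction}

A codeword $X^n$, drawn uniformly from a code $\code\subset\fb_2^n$, is sent over a memoryless channel $W$, and the receiver observes $Y^n$. Let $\ell(c)\coloneqq\sum_i\ln W(Y_i|c_i)$ be the log-likelihood of a codeword $c$. A Maximum Likelihood (ML) list decoder returns the $L$ most likely codewords $\ent1,\dots,\ent L$ in order. We call
\[
 \Gamma_j\coloneqq \ell(\ent1)-\ell(\ent j)\ge 0
\]
the $j$-th \emph{gap}. The average quality of the first entry is measured by the block error rate (BLER), $P_e\coloneqq P(\ent1\ne X^n)$. Its quality on a given reception is measured by the blockwise soft output (SO)
\begin{equation}\label{eq:S}
 S\coloneqq P(X^n=\ent1\mid Y^n)=\Big(\sum_{j=1}^{|\code|}e^{-\Gamma_j}\Big)^{-1}.
\end{equation}

Since the sum in eq.~\eqref{eq:S} is usually too long to evaluate, it is customary, following Forney \cite{forney}, to truncate it and use
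\begin{equation}\label{eq:F}
 F_L\coloneqq\Big(\sum_{j=1}^{L}e^{-\Gamma_j}\Big)^{-1}.
\end{equation}
For $L=2$ this leads to the \emph{gap test}: accept $\ent1$ if $\Gamma_2\ge g$, and erase otherwise. Soft-Output Guessing Random Additive Noise Decoding (SOGRAND) \cite{sogrand} adds to the sum in eq.~\eqref{eq:F} an estimate of the omitted terms. Struss, M\'edard and Duffy \cite{smd} recently proved that, for a random codebook, the SOGRAND formula is the exact probability of correctness given the likelihood ranks of the list. They deduced that a late second entry can restore confidence in a first entry that would look unreliable alone. For fixed codes, their evidence for this effect is numerical. They also leave open the large-blocklength analysis conditioned on a realization of the soft information.

A receiver works with one particular code. The question studied here is what a list says about its first entry when nothing is assumed about that code. At first sight it says very little. Eq.~\eqref{eq:S} gives only $1-S\le(|\code|-1)e^{-\Gamma_2}$, which at positive rate is vacuous until the gap is proportional to $n$. The omitted terms can also really dominate: above capacity, a list of bounded size carries a vanishing share of the posterior mass.

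We show that the size of the code plays no role. Theorem~\ref{thm:main} states that for every code on the binary-input additive white Gaussian noise (BI-AWGN) channel, at every noise level and for every $g>0$,
\begin{equation}\label{eq:intro1}
 P(\ent1\ne X^n,\ \Gamma_2\ge g)\le e^{-g/2}\,P_e .
\end{equation}
For instance, requiring a gap of $14$ nats detects more than $99.9\%$ of the ML decoding errors of any code. On any binary-input memoryless symmetric (BMS) channel, conditioned on any bit reliabilities $\lambda_1,\dots,\lambda_n\le\Lambda$,
\begin{equation}\label{eq:intro2}
 P(\ent1\ne X^n,\ \Gamma_2\ge g\mid\lambda^n)\le e^{-g/2}\min\big\{e^{\Lambda}P(\ent1\neq X^n\mid\lambda^n),\ 2n\big\}.
\end{equation}
These are bounds on joint probabilities, not statements about every individual received word. They need no linearity, minimum distance or rate condition, and they hold for each transmitted codeword separately.

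The reason is geometric. Suppose that a wrong codeword $c$ wins by more than $g$. Move the received word toward the transmitted codeword, only in the positions where the two codewords differ, until the lead of $c$ over the transmitted codeword has dropped by $g$. Its lead over every other codeword drops by at most $g$, so $c$ still wins, and the new received word is about $e^{g/2}$ times more probable. Confident errors therefore force a much larger probability of errors in the same decision region. As decision regions are disjoint, summing over $c$ costs nothing. For Gaussian noise the move is a translation. For bits of unequal reliability no translation is available, and we replace it by a flow on the space of noise sequences (Lemma~\ref{lem:flow}).

This principle has the following consequences and extensions.
\begin{enumerate}
\item On the BI-AWGN channel and on BMS channels with bounded reliabilities, a wrong decoding receives a reported error probability below $\delta$ from Forney's formula or SOGRAND, with $L\ge2$, with probability $O(\sqrt\delta)P_e$ (Corollary~\ref{cor:sogrand}). On the same channels, the gap test can be compared code by code with the optimal erasure decoder (Corollary~\ref{cor:forney}).
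\item The last gap $\Gamma_L$ controls the posterior mass outside the list. The roles of the first, second and last entries found in \cite{smd} thus have a counterpart for every code (Corollary~\ref{cor:last}).
\item On the Binary Symmetric Channel (BSC), the likelihood ranks $Q_1,Q_2$ of the first two entries satisfy $P(\ent1\ne X^n,\,Q_2\ge KQ_1)\le(n+1)^5K^{-1/2}$ for every code and every crossover probability $p\le1/2$ (Theorem~\ref{thm:rank}).
\item On a fixed BMS channel whose log-likelihood ratio has finite nonzero variance, every code of minimum distance $d$ satisfies $\E\,|S-\one\{\Gamma_2\ge3\ln n\}|=O(\sqrt n\ln n/d)$ (Theorem~\ref{thm:posterior}).
\end{enumerate}

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:main} proves eqs.~\eqref{eq:intro1} and \eqref{eq:intro2}, extends them to longer lists and to asymmetric channels, and derives the finite-blocklength corollaries. Section~\ref{sec:shannon} treats likelihood ranks and the exact posterior of long codes. Section~\ref{sec:limits} shows that the second entry is needed and that the exponent $1/2$ cannot be raised. Section~\ref{sec:conclusion} concludes.

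\section{Background}\label{sec:background}

Forney \cite{forney} showed that thresholding $S$ gives the optimal trade-off between erasures and undetected errors, and he suggested the gap test as a simplification. Yamamoto and Itoh \cite{yi} used a test of this type inside the Viterbi algorithm, and Hashimoto \cite{hashimoto} combined it with a likelihood threshold. Weinberger and Merhav \cite{wm} found its exact random coding exponents. For a given linear code, erasure decoding is usually analyzed through the weight spectrum \cite{barg,hss}.

The simplest bound of the latter kind explains what is new in eq.~\eqref{eq:intro1}. If $x$ is sent and $\gamma$ is the Bhattacharyya parameter of the channel, the union bound gives
\[
 P(\ent1\ne x,\ \Gamma_2\ge g)\le e^{-g/2}\sum_{c\ne x}\gamma^{\wt(c-x)}.
\]
The sum can be exponentially large even when the BLER is small. Theorem~\ref{thm:main} replaces it by the BLER itself, up to a channel constant when the reliabilities are bounded.

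Guessing Random Additive Noise Decoding (GRAND) \cite{grand} produces the ML list by testing noise sequences in decreasing order of likelihood. Its soft output \cite{sogrand}, the analysis in \cite{smd}, and the extension to noise with memory in \cite{razeghi} model the codewords not yet found as randomly placed. Under that model, \cite{smd} obtains exact conditional probabilities. We obtain inequalities, but for each individual code. For arbitrary codes on the BSC, Chang, Chen, Alajaji and Han \cite{ties} proved a comparison of a related kind: decoder ties increase the BLER by a factor at most linear in $n$.

In statistics, Gutmann and Maymin \cite{gm} discovered that comparing a winner with the runner-up can verify the winner without a multiplicity correction. Hung and Fithian \cite{hf} extended this to exponential families with symmetric, Schur-concave carrier measures, and Sood \cite{sood} extended it to Gaussian data with any covariance. The method is to condition on the winner and, in the Gaussian case, to vary one linear contrast as in \cite{lee}. The Gaussian part of Theorem~\ref{thm:main} can be read as an application of that method, and we claim no new technique there. Its conclusion differs from the standardized runner-up test of \cite{sood}, which for a code of minimum distance $d$ would require a gap of order at least $\sqrt d$. The discrete scores of an arbitrary code fall outside these works.

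In Section~\ref{sec:shannon} we also use Sperner's double counting of shadows \cite{sperner}, and a covariance argument in the spirit of threshold bounds for codes \cite{tz} and lower bounds on fluctuations \cite{chatterjee}.

\section{Soft Output for Arbitrary Codes}\label{sec:main}

The main result of this section is Theorem~\ref{thm:main}. We write $t_+\coloneqq\max\{t,0\}$ and $t_-\coloneqq(-t)_+$. The code $\code$ is fixed and $2\le L\le|\code|$. Ties in the list are broken by any rule that depends only on $Y^n$.

On a BMS channel, the log-likelihood ratios $U_i\coloneqq\ln[W(Y_i|X_i)/W(Y_i|X_i+1)]$ are i.i.d.\ and independent of $X^n$. The soft information consists of the reliabilities $\lambda_i\coloneqq|U_i|$. Given $\lambda^n$, the hard-decision errors $N_i$ are independent, and
\begin{equation}\label{eq:bms}
 P(N_i=1\mid\lambda^n)=\frac1{1+e^{\lambda_i}},\qquad U_i=(1-2N_i)\lambda_i ,
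\end{equation}
see \cite[Ch.~4]{ru}. On the BI-AWGN channel with inputs $\pm1$ and noise variance $\sigma^2$, $U_i$ is Gaussian with mean $v/2$ and variance $v\coloneqq4/\sigma^2$.

\begin{definition}
For $g>0$, define the events
\begin{align*}
 \cE_L(g)&\coloneqq\big\{X^n\notin\{\ent1,\dots,\ent{L-1}\},\ \Gamma_L\ge g\big\},\\
 \cB&\coloneqq\big\{\ell(c)>\ell(X^n)\text{ for some }c\in\code\big\}.
\end{align*}
\end{definition}
Thus $\cE_2(g)$ is an undetected error of the gap test, and $P(\cB)\le P_e$.

We begin with two auxiliary statements. Suppose that all log-likelihoods are finite and that $X^n=x$. For a codeword $c\ne x$, let $J\coloneqq\{i:c_i\ne x_i\}$, and for $i\in J$ let $Z_i(y_i)\coloneqq\ln[W(y_i|c_i)/W(y_i|x_i)]$. Let $\ell^*_c$ be the $(L-1)$-th largest of the numbers $\ell(c')$, $c'\ne c$. We define the \emph{lead} of $c$, a function of the channel output, by
\[
 f_c\coloneqq\ell(c)-\max\{\ell(x),\ell^*_c\}.
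\]

\begin{lemma}\label{lem:lead}
The leads have the following properties.
\begin{enumerate}
\item $f_c\le\sum_{i\in J}Z_i$.
\item For binary inputs, if one output $y_i$ with $i\in J$ is changed so that $Z_i$ decreases by $t>0$, then $f_c$ decreases by at most $t$.
\item $\one_{\cE_L(g)}\le\sum_{c\ne x}\one\{f_c\ge g\}$ and $\sum_{c\ne x}\one\{f_c>0\}\le(L-1)\one_{\cB}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part holds because $\ell(c)-\ell(x)=\sum_{i\in J}Z_i$. For the second, every codeword $c'$ has $c'_i=c_i$ or $c'_i=x_i$. Hence every difference $\ell(c)-\ell(c')$ decreases by $0$ or by $t$, and an order statistic of these differences decreases by at most $t$.

For the third part, on $\cE_L(g)$ take $c=\ent1$. Then $c\ne x$ and $\ell^*_c=\ell(\ent L)\ge\ell(x)$, so $f_c=\Gamma_L\ge g$. Finally, if $f_c>0$, then $c$ is strictly more likely than $x$, and at most $L-2$ other codewords are at least as likely as $c$. So $\cB$ occurs and $c$ is one of the first $L-1$ entries.
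\end{proof}

It remains to compare $P(f_c\ge g)$ with $P(f_c>0)$. The next lemma does so for any function with the first two properties.

\begin{lemma}\label{lem:flow}
Let $Y=(Y_1,\dots,Y_n)$ have independent entries with positive mass functions $P_i$ on finite sets. Let $s>0$, and for $i$ in a nonempty set $J$ let $Z_i$ be real functions with
\begin{equation}\label{eq:tilt}
 \E\big[Z_i(Y_i)\,e^{sZ_i(Y_i)}\big]\le0 .
\end{equation}
Let $y^{i,z}$ denote $y$ with its $i$-th entry replaced by $z$, and put $t_{i,z}(y)\coloneqq Z_i(y_i)-Z_i(z)$ and $D(y)\coloneqq\max_{i\in J,z}t_{i,z}(y)$. Suppose that a real function $f$ satisfies
\begin{enumerate}
\item $f(y)>0$ implies $\sum_{i\in J}Z_i(y_i)>0$;
\item $f(y^{i,z})\ge f(y)-t_{i,z}(y)$ whenever $i\in J$ and $t_{i,z}(y)>0$.
\end{enumerate}
Then for all $g,a>0$,
\begin{equation}\label{eq:flow}
 P(f(Y)\ge g)\le e^{-s(g-a)}\,\E\Big[\one\{f(Y)>0\}\max\Big\{1,\frac{e^{sD(Y)}-1}{e^{sa}-1}\Big\}\Big].
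\end{equation}
\end{lemma}
\begin{proof}
The claim is trivial for $g\le a$, so let $M\coloneqq e^{s(g-a)}>1$. Define the non-decreasing functions
\[
 \psi(u)\coloneqq\min\{M,\max\{1,e^{su}\}\},\qquad\varphi\coloneqq\psi-1,\qquad b(t)\coloneqq e^{s\min\{t_+,a\}}-1 .
\]
We first check that for all $u\in\mathbb R$ and $t>0$,
\begin{equation}\label{eq:scalar}
 e^{st}\varphi(u-t)-\varphi(u)\ge M\,b(t)\one\{u\ge g\}-(e^{st}-1).
\end{equation}
The left-hand side equals $e^{st}\psi(u-t)-\psi(u)-(e^{st}-1)$. Moreover,
\[
 e^{st}\psi(u-t)=\min\{Me^{st},\max\{e^{st},e^{su}\}\}\ge\psi(u).
\]
If $u\ge g$, then $\psi(u)=M$ and $e^{st}\psi(u-t)\ge\min\{Me^{st},Me^{sa}\}=M+Mb(t)$. This proves eq.~\eqref{eq:scalar}.

Next we construct the flow. Let $\widetilde P_i(z)\propto P_i(z)e^{sZ_i(z)}$ be the tilted distributions, under which $Z_i$ has mean at most zero by eq.~\eqref{eq:tilt}. With sums over $i\in J$ and all $z$, set
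\begin{align*}
 O(y)&\coloneqq\sum_{i,z}\widetilde P_i(z)\,t_{i,z}(y)_+,\qquad
 I(y)\coloneqq\sum_{i,z}\widetilde P_i(z)\,t_{i,z}(y)_-,\\
 V(y)&\coloneqq\sum_{i,z}\widetilde P_i(z)\,t_{i,z}(y)_+\,b(t_{i,z}(y)).
\end{align*}
One may think of these as the outflow, inflow and speed at $y$. By the first hypothesis,
\begin{equation}\label{eq:div}
 f(y)>0\implies O(y)-I(y)\ge\sum_{i\in J}Z_i(y_i)>0,
\end{equation}
and then also $V(y)>0$. If $t=t_{i,z}(y)>0$ and $y'=y^{i,z}$, then
\begin{equation}\label{eq:balance}
 V(y')\le V(y)\qquad\text{and}\qquad P(y)\,\widetilde P_i(z)\,e^{st}=P(y')\,\widetilde P_i(y_i).
\end{equation}
The inequality holds because $t\mapsto t_+b(t)$ is non-decreasing, and the identity follows from the definition of $\widetilde P_i$.

Consider all triples $(y,i,z)$ with $f(y)>0$ and $t=t_{i,z}(y)>0$. Apply eq.~\eqref{eq:scalar} with $u=f(y)$, multiply by $P(y)\widetilde P_i(z)\,t/V(y)$, and sum over these triples. Since
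\[
 \frac{e^{st}-1}{b(t)}=\max\Big\{1,\frac{e^{st}-1}{e^{sa}-1}\Big\}
\]
and $t\le D(y)$, the right-hand sides add up to at least
\begin{equation}\label{eq:rhs}
 M\,P(f(Y)\ge g)-\E\Big[\one\{f(Y)>0\}\max\Big\{1,\frac{e^{sD(Y)}-1}{e^{sa}-1}\Big\}\Big].
\end{equation}

On the left-hand side, the second hypothesis gives $\varphi(f(y)-t)\le\varphi(f(y'))$, which vanishes unless $f(y')>0$. When $f(y')>0$, eq.~\eqref{eq:balance} yields
\[
 \frac{P(y)\widetilde P_i(z)\,t}{V(y)}\,e^{st}\varphi(f(y'))\le\frac{P(y')\varphi(f(y'))}{V(y')}\,\widetilde P_i(y_i)\,t_{i,y_i}(y')_- .
\]
For fixed $y'$, the factors $\widetilde P_i(y_i)\,t_{i,y_i}(y')_-$ sum over $i$ and $y_i$ to at most $I(y')$. The left-hand sides therefore add up to at most
\[
 \sum_{y:\,f(y)>0}\frac{P(y)\varphi(f(y))}{V(y)}\,\big(I(y)-O(y)\big),
\]
which is at most zero by eq.~\eqref{eq:div}. Hence the quantity in eq.~\eqref{eq:rhs} is at most zero, as claimed.
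\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\code\subset\fb_2^n$ be any code, $2\le L\le|\code|$ and $g>0$. The following bounds hold, and they also hold conditioned on $X^n=x$ for each $x\in\code$.
\begin{enumerate}
\item On the BI-AWGN channel with any noise variance,
\[
 P(\cE_L(g))\le(L-1)\,e^{-g/2}\,P(\cB).
\]
\item On any BMS channel, for any realization $\lambda^n$ whose finite entries are at most $\Lambda$,
\[
 P(\cE_L(g)\mid\lambda^n)\le(L-1)\,e^{\Lambda-g/2}\,P(\cB\mid\lambda^n).
\]
\item On any BMS channel, for any realization $\lambda^n$,
\[
 P(\cE_L(g)\mid\lambda^n)\le2n(L-1)\,e^{-g/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat a fixed transmitted codeword $x$.

For the first part, fix $c\ne x$ and the outputs outside $J$. The variables $Z_i=-U_i$, $i\in J$, have a joint density proportional to $\exp(-\sum_i z_i^2/(2v)-\sum_iz_i/2)$. Subtract $t\coloneqq g/|J|$ from each $z_i$. By Lemma~\ref{lem:lead}, this translation maps $\{f_c>g\}$ into $\{f_c>0\}$, and $\sum_iz_i>g$ on the former set. There it multiplies the density by
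\[
 \exp\Big(\frac{t}{2v}\Big(2\sum_{i\in J}z_i-g\Big)+\frac g2\Big)\ge e^{g/2}.
\]
Thus $P(f_c>g)\le e^{-g/2}P(f_c>0)$. Applying this to thresholds increasing to $g$ gives the same bound for $P(f_c\ge g)$. Now sum over $c$ and use the third part of Lemma~\ref{lem:lead}.

For the other parts, condition on $\lambda^n$. A position with $\lambda_i=\infty$ reveals $x_i$, so we delete it together with the codewords that it excludes. If fewer than $L$ codewords remain, then $\cE_L(g)$ is impossible. Otherwise the list is unchanged. We may therefore assume that all $\lambda_i$ are finite.

We apply Lemma~\ref{lem:flow} to the variables $N_i$, with $f=f_c$, $Z_i=(2N_i-1)\lambda_i$ and $s=1/2$. By eq.~\eqref{eq:bms},
\[
 \E\big[Z_ie^{Z_i/2}\big]=\lambda_i\,\frac{e^{\lambda_i/2}-e^{\lambda_i}e^{-\lambda_i/2}}{1+e^{\lambda_i}}=0 ,
\]
and Lemma~\ref{lem:lead} supplies the two hypotheses on $f$. Also $D=2\max_{i\in J}\lambda_iN_i$.

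For the second part we may assume $\Lambda>0$. The choice $a=2\Lambda$ gives $P(f_c\ge g)\le e^{\Lambda-g/2}P(f_c>0)$, and we sum over $c$ as before.

For the third part take $a=2\ln2$. If $f_c>0$, then $N_i=1$ for some $i\in J$, so $\max\{1,e^{D/2}-1\}\le\sum_{i=1}^nN_ie^{\lambda_i}$. Summing eq.~\eqref{eq:flow} over $c$ gives
\[
 P(\cE_L(g)\mid\lambda^n)\le2e^{-g/2}(L-1)\sum_{i=1}^n\frac{e^{\lambda_i}}{1+e^{\lambda_i}}\le2n(L-1)e^{-g/2}.\qedhere
\]
\end{proof}

To establish $\Gamma_2\ge g$, a GRAND decoder need not find the second codeword. It only has to keep querying until the likelihood has fallen by a factor $e^{-g}$. Note also that eq.~\eqref{eq:tilt} requires only $P(N_i=1)\le1/(1+e^{\lambda_i})$. The last two parts of the theorem therefore remain true for a decoder that clips or rounds down the reliabilities, provided that the list, the gaps and $\cB$ are defined by that decoder's metric.

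\begin{example}[Repetition codes]\label{ex:rep}
On the BSC with $0<p<1/2$, every reliability equals $\lambda\coloneqq\ln\frac{1-p}p$. For even $w$, let $T_w$ be binomial with parameters $w$ and $p$. The ratio $P(T_w=i+1)/P(T_w=i)=e^{-\lambda}(w-i)/(i+1)$ is at most $e^{-\lambda}$ for $i\ge w/2$, and it tends to $e^{-\lambda}$ when $i-w/2$ is fixed. By dominated convergence, for fixed integers $i,j\ge0$,
\begin{equation}\label{eq:binom}
 \lim_{w\to\infty}\frac{P(T_w\ge w/2+i+j)}{P(T_w\ge w/2+i)}=e^{-j\lambda}.
\end{equation}
For the repetition code of even length $n$ and $g=2j\lambda$ with an integer $j\ge1$, it follows that
\[
 \frac{P(\cE_2(g))}{P(\cB)}=\frac{P(T_n\ge n/2+j)}{P(T_n\ge n/2+1)}\xrightarrow{n\to\infty}e^{\lambda-g/2}.
\]
On the BI-AWGN channel, the log-likelihood ratio of the wrong codeword has a density proportional to $e^{-z^2/(2nv)-z/2}$, so the corresponding ratio tends to $e^{-g/2}$. For $L=2$, both the exponent and the constant in the first two parts of Theorem~\ref{thm:main} are thus best possible.
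\end{example}

The number $1/2$ is the Chernoff parameter of a symmetric channel, as the following extension shows. Let $W$ be a discrete memoryless channel with positive entries and distinct rows. For inputs $\alpha\ne\beta$, the function $\chi_{\alpha\beta}(s)\coloneqq\sum_yW(y|\alpha)^{1-s}W(y|\beta)^s$ is strictly convex and equals one at $s=0$ and $s=1$. It therefore has a minimizer $s_{\alpha\beta}\in(0,1)$. Put $s_W\coloneqq\min_{\alpha\ne\beta}s_{\alpha\beta}$ and
\[
 t_{\alpha\beta}(y,z)\coloneqq\ln\frac{W(y|\beta)\,W(z|\alpha)}{W(y|\alpha)\,W(z|\beta)} .
\]
Let $D_W$ be the largest value of $t_{\alpha\beta}(y,z)$. Let $\kappa_W$ be the largest ratio $t_{\alpha'\beta}(y,z)/t_{\alpha\beta}(y,z)$ with a positive denominator. For binary inputs, $\kappa_W=1$.

\begin{proposition}\label{prop:dmc}
For such a channel, every code over its input alphabet satisfies, conditioned on any transmitted codeword,
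\[
 P(\cE_L(g))\le(L-1)\,e^{s_W(D_W-g/\kappa_W)}\,P(\cB).
\]
For binary inputs, no bound of this form holds with an exponent larger than $s_W$, whatever the constant.
\end{proposition}
\begin{proof}
We have $\E[Z_ie^{s_WZ_i}]=\chi'_{x_ic_i}(s_W)\le0$. Replacing $y_i$ by $z$ lowers $\ell(c)-\ell(c')$ by $t_{c'_ic_i}(y_i,z)$, which is at most $\kappa_W$ times the decrease of $Z_i$ whenever the latter is positive. So Lemma~\ref{lem:flow} applies to $f_c/\kappa_W$ with $a=D_W$. The first and third parts of Lemma~\ref{lem:lead} hold over any alphabet, and the bound follows.

For the last claim, choose $\alpha,\beta$ with $s_{\alpha\beta}=s_W$, use the repetition code, and send the all-$\alpha$ word. With $\Sigma\coloneqq\sum_iZ_i$, we have $P(\Sigma\in I)=\chi_{\alpha\beta}(s_W)^n\,\widetilde\E[e^{-s_W\Sigma}\one\{\Sigma\in I\}]$ for any interval $I$, where under the tilted law the $Z_i$ are i.i.d.\ and centered. By the local limit theorems \cite[Sec.~3.5]{durrett}, there are constants $c_1,c_2>0$ such that $\sqrt n\,\widetilde P(u\le\Sigma\le u+D_W)$ is at most $c_2$ for all $u$, and at least $c_1$ for each fixed $u$ and all large $n$. Hence $\liminf_nP(\Sigma\ge g)/P(\Sigma>0)\ge c_3e^{-s_Wg}$, with $c_3>0$ independent of $g$.
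\end{proof}

We return to symmetric channels. Put $A\coloneqq1$ for the BI-AWGN channel, and $A\coloneqq e^\Lambda$ for a BMS channel whose reliabilities are at most $\Lambda<\infty$. The next three corollaries hold for every code on either kind of channel.

\begin{corollary}[Overconfidence is rare]\label{cor:sogrand}
Let $\widehat S$ be Forney's estimate or the SOGRAND estimate for the first entry, computed from an ML list with $L\ge2$. For $0<\delta<1/2$,
\[
 P\big(\ent1\ne X^n,\ \widehat S\ge1-\delta\big)\le A\sqrt{\frac\delta{1-\delta}}\;P_e .
\]
\end{corollary}
\begin{proof}
Both estimates are at most $F_2=1/(1+e^{-\Gamma_2})$. So $\widehat S\ge1-\delta$ implies $\Gamma_2\ge\ln\frac{1-\delta}\delta$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}[The role of the last entry]\label{cor:last}
For $0<\delta<1$, with probability at least $1-\delta$,
\[
 0\le F_L-S\le\frac{3A(L-1)P_e}{\delta}\,(1+\Gamma_L)^2e^{-\Gamma_L/2}.
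\]
\end{corollary}
\begin{proof}
Let $\mu$ be the posterior probability that $X^n$ is not in the list. Then $S=F_L(1-\mu)$, so $0\le F_L-S\le\mu$. For integers $j\ge0$ we have $\E[\mu\one\{\Gamma_L\ge j\}]\le A(L-1)P_e\,e^{-j/2}$. This follows from $\E\mu\le P_e$ if $j=0$, and from Theorem~\ref{thm:main} otherwise. Splitting according to $j=\lfloor\Gamma_L\rfloor$ gives
\[
 \E\Big[\frac{\mu\,e^{\Gamma_L/2}}{(1+\Gamma_L)^2}\Big]\le A(L-1)P_e\sum_{j\ge0}\frac{\sqrt e}{(1+j)^2}\le3A(L-1)P_e .
\]
Markov's inequality completes the proof.
\end{proof}

Since $1-F_L\ge e^{-\Gamma_2}/2$, on the event in Corollary~\ref{cor:last} the estimate $1-F_L$ of $1-S$ has small \emph{relative} error once $\Gamma_L$ exceeds $2\Gamma_2$ by a logarithmic margin. A list is thus long enough when its last entry is somewhat more than twice as far behind as its second.

For a decoder that may erase, the \emph{total error} is the probability of an erasure or a wrong output, and the \emph{undetected error} is the probability of a wrong output.

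\begin{corollary}[Comparison with the optimal decoder]\label{cor:forney}
Suppose that some decoder for $\code$ has total error $\epsilon$ and undetected error $u>0$, and let $\eta>u/\epsilon$. Then the gap test with $g=\ln(\eta\epsilon/u)$ has total error at most $(1+\eta)\epsilon$ and undetected error at most $A\sqrt{u\epsilon/\eta}$.
\end{corollary}
\begin{proof}
Consider the channel outputs at which the given decoder returns a codeword $c$ that the gap test does not return. At such an output some other codeword has at least $e^{-g}$ times the likelihood of $c$, so $P(X^n=c\mid Y^n)\le e^gP(X^n\ne c\mid Y^n)$. Integrating over these outputs shows that the total error of the gap test is at most $\epsilon+e^gu=(1+\eta)\epsilon$. Its undetected error is at most $Ae^{-g/2}P_e$ by Theorem~\ref{thm:main}, and $P_e\le\epsilon$ because ML decoding minimizes the BLER.
\end{proof}

In particular, if Forney's optimal rule achieves total and undetected error exponents $E_1<E_2$ on some sequence of codes, then two list entries achieve $E_1$ and $(E_1+E_2)/2$ on the same codes.

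\section{Shannon Theory}\label{sec:shannon}

\subsection*{Likelihood ranks}

Consider the BSC, and let $G\colon\fb_2^n\to\{1,\dots,2^n\}$ be any bijection that orders noise sequences by increasing Hamming weight. As in \cite{smd}, the list is ordered by $G(Y^n-c)$, and $Q_j\coloneqq G(Y^n-\ent j)$ is the query at which GRAND finds the $j$-th entry. Computing $\Gamma_2$ requires the crossover probability, whereas the ranks are observed directly. We show that their ratio is itself a certificate.

Write $b(r)\coloneqq\binom nr$ and $h\coloneqq\lfloor n/2\rfloor$, and define a measure on $\fb_2^n$ by $\nu(y)\coloneqq1/b(\min\{\wt(y),h\})$. For $p\le1/2$, the probability of a noise sequence is a non-increasing function of its weight. At least $1/\nu(y)$ sequences are therefore at least as likely as $y$. Together with $b(r)\le b(h)$, this gives
\begin{equation}\label{eq:nu}
 P(N^n=y)\le\nu(y),\qquad\nu(\fb_2^n)\le n+1 .
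\end{equation}
For a fixed word $c$, the \emph{type} of $y$ consists of the four numbers $n_{\alpha\beta}\coloneqq|\{i:y_i=\alpha,\,c_i=\beta\}|$. It determines the weight $r=n_{10}+n_{11}$ of $y$ and its distance $k=n_{10}+n_{01}$ from $c$.

\begin{lemma}\label{lem:shadow}
Let $\mathcal F$ be a set of words of one type, with $k+2\le\min\{r,n/2\}$. There is a set $\mathcal F'$ of words of one type, each at distance $k+1$ from $c$ and at distance one from a word of $\mathcal F$, such that
\[
 \nu(\mathcal F')\ge T\,\nu(\mathcal F),\qquad T\coloneqq\frac{n-k-2}{k+2}.
\]
\end{lemma}
\begin{proof}
Let $\tau\coloneqq\max\{1,(n-r)/r\}$, so that $1\le\tau\le T$. Lowering the weight from $r$ to $r-1$ multiplies $\nu$ by at least $\tau$. Raising it to $r+1$ multiplies $\nu$ by at least $1/\tau$.

Let $\mathcal F_1$ consist of the words obtained from $\mathcal F$ by flipping one position with $y_i=c_i=1$. Each word of $\mathcal F$ produces $n_{11}$ words, and each word of $\mathcal F_1$ is produced at most $n_{01}+1$ times. Define $\mathcal F_0$ in the same way from the positions with $y_i=c_i=0$. Then
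\[
 \nu(\mathcal F_1)\ge\frac{\tau\,n_{11}}{n_{01}+1}\,\nu(\mathcal F),\qquad
 \nu(\mathcal F_0)\ge\frac{n_{00}}{\tau\,(n_{10}+1)}\,\nu(\mathcal F).
\]
Suppose that both factors are less than $T$. If $\tau=1$, then $n-k=n_{11}+n_{00}<T(k+2)=n-k-2$, which is absurd.

If $\tau>1$, put $\xi\coloneqq(n_{10}+1)/r$ and $\zeta\coloneqq(n_{01}+1)/(n-r)$. The two factors exceed $(1-\xi)/\zeta$ and $(1-\zeta)/\xi$, respectively. Hence
\[
 \xi+T\zeta>1\qquad\text{and}\qquad T\xi+\zeta>1 .
\]
Multiply these by $T\tau-1>0$ and $T-\tau\ge0$, add them, and divide by $T-1>0$. The result is $(T+1)(\xi+\tau\zeta)>\tau+1$. But $T+1=n/(k+2)$, $\xi+\tau\zeta=(k+2)/r$ and $\tau+1=n/r$, so the two sides are equal. This contradiction shows that $\mathcal F_0$ or $\mathcal F_1$ has the required measure.
\end{proof}

\begin{theorem}\label{thm:rank}
For every code $\code\subset\fb_2^n$ with at least two words, every $0<p\le1/2$ and every $K\ge1$, conditioned on any transmitted codeword,
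\[
 P\big(\ent1\ne X^n,\ Q_2\ge KQ_1\big)\le(n+1)^5K^{-1/2}.
\]
\end{theorem}
\begin{proof}
We may assume that $K>(n+1)^{10}$ and $n\ge2$. After translating the code, we may also assume that $X^n=0$, so that $Y^n=N^n$. Let $k_1\le k_2$ be the distances from $Y^n$ to the first two entries. Then
\[
 Q_1\ge\frac{b(\min\{k_1,h\})}{n},\qquad Q_2\le(n+1)\,b(\min\{k_2,h\}).
\]
The first bound is trivial for $k_1=0$, and otherwise follows by counting the sequences of weight $\min\{k_1,h\}-1$.

Put $K'\coloneqq K/(n+1)^2>1$. For $k<h$, let $m(k)$ be the least $m\le h$ with $b(m)\ge K'b(k)$, if there is one. Then $m(k)>k$. The event $Q_2\ge KQ_1$ implies that $k_1<h$, that $m(k_1)$ exists, and that $k_2\ge m(k_1)$.

Fix a codeword $c\ne0$ and a type with $k<h$ for which $m=m(k)$ exists. Let $\mathcal F$ be the set of words of this type that are at distance at least $m$ from every codeword other than $c$. Let $\mathcal V_c$ be the set of words whose unique nearest codeword is $c$. Put $j\coloneqq\lceil(m-k)/2\rceil-1$, so that $2j<m-k$, and put $q\coloneqq k+j+1=\lceil(m+k)/2\rceil\le h$.

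If $\mathcal F$ is nonempty, apply Lemma~\ref{lem:shadow} to it $j$ times. After $i\le j$ steps, the words are at distance $k+i$ from $c$ and at distance at least $m-i>k+i$ from all other codewords, including $0$. For $i<j$ their weight is thus at least $m-i\ge k+i+2$, and $k+i+2\le q\le n/2$, so the next step is allowed. The final set lies in $\mathcal V_c$. Therefore
\[
 \frac{\nu(\mathcal V_c)}{\nu(\mathcal F)}\ge\prod_{i=0}^{j-1}\frac{n-k-i-2}{k+i+2}=\frac{\binom{n-1}{q}}{\binom{n-1}{k+1}}\ge\frac{b(q)}{2n\,b(k)}\ge\frac{\sqrt{K'}}{2n}.
\]
The last step uses $b(q)^2\ge b(m)b(k)$, which holds because $b$ is log-concave and is increasing up to $h$.

For each $c$ there are at most $h(h+1)/2\le(n+1)^2/8$ types with $k<h$. The sets $\mathcal V_c$ are disjoint. By eq.~\eqref{eq:nu}, the probability in question is at most
\[
 \frac{(n+1)^2}8\cdot\frac{2n(n+1)}{\sqrt K}\sum_{c\ne0}\nu(\mathcal V_c)\le\frac{(n+1)^5}{\sqrt K}.\qedhere
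\]
\end{proof}

In the normalized ranks $y_j=\frac1n\log_2Q_j$ of \cite{smd}, Theorem~\ref{thm:rank} says that a wrong first entry with $y_2-y_1\ge\eta$ has probability at most $2^{-n\eta/2+O(\log n)}$, for every code. This is consistent with the region of rank pairs in \cite{smd} where the conditional probability of correctness tends to zero. By Theorem~\ref{thm:rank}, well-separated pairs at which the first entry is unreliable are exponentially rare.

\subsection*{The exact posterior}

A large gap makes an error unlikely. To recover $S$ we also need the converse, that a correct decoding rarely has a small gap. This is the only step that uses the minimum distance.

Fix a BMS channel whose log-likelihood ratio $U$ has finite nonzero variance. By eq.~\eqref{eq:bms}, $P(U<0)>0$, so $v_0\coloneqq\E[U_-^2/(1+U_-)]>0$. Put $C_W\coloneqq\sqrt{\Var U}/(2v_0)$.

\begin{lemma}\label{lem:margin}
For every code of minimum distance $d$ and every $g>0$,
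\[
 P\big(\ent1=X^n,\ \Gamma_2\le g\big)\le C_W\,(g+1)\,\frac{\sqrt n}{d}.
\]
\end{lemma}
\begin{proof}
Condition on $X^n=x$, and let $\Phi\coloneqq\min_{c\ne x}\sum_{i:c_i\ne x_i}U_i$. The event in question implies $0\le\Phi\le g$. Let $H\coloneqq\min\{g,\max\{-1,\Phi\}\}$, which is non-decreasing in each $U_i$. Let $H^{(i)}$ be its value when $U_i$ is replaced by an independent copy $U_i'$. By the symmetry between $U_i$ and $U'_i$,
\[
 \Cov(H,U_i)=\E\big[(U_i-U_i')_+\,(H-H^{(i)})\big],
\]
and the integrand is non-negative.

Suppose that $0\le\Phi\le g$, and let $J^*$ be the set of positions at which a minimizing codeword differs from $x$. If $i\in J^*$ and $t=U_i-U_i'>0$, the replacement lowers $\Phi$ by at least $t$. Hence $H-H^{(i)}\ge\min\{t,1\}\ge t/(1+t)$. Define
\[
 \omega(u)\coloneqq\E\Big[\frac{(u-U)_+^2}{1+(u-U)_+}\Big].
\]
This function is convex and non-decreasing, and $\omega(0)=v_0$. By Jensen's inequality,
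\[
 \sum_{i\in J^*}\omega(U_i)\ge|J^*|\,\omega\big(\Phi/|J^*|\big)\ge d\,v_0 .
\]
It follows that $\Cov(H,\sum_iU_i)\ge d\,v_0\,P(0\le\Phi\le g)$. On the other hand, $H$ takes values in an interval of length $g+1$. By the Cauchy--Schwarz inequality, the covariance is at most $\frac{g+1}2\sqrt{n\Var U}$.
\end{proof}

\begin{theorem}\label{thm:posterior}
On a BMS channel whose log-likelihood ratio has finite nonzero variance, every code of length $n\ge2$ and minimum distance $d$ satisfies
\[
 \E\,\big|S-\one\{\Gamma_2\ge3\ln n\}\big|\le\frac2{\sqrt n}+C_W\,(1+3\ln n)\,\frac{\sqrt n}{d}.
\]
\end{theorem}
\begin{proof}
As $\Gamma_2$ is a function of $Y^n$, for any $g>0$,
\begin{align*}
 \E\,\big|S-\one\{\Gamma_2\ge g\}\big|&=\E\big[(1-S)\one\{\Gamma_2\ge g\}\big]+\E\big[S\,\one\{\Gamma_2<g\}\big]\\
 &=P(\cE_2(g))+P\big(\ent1=X^n,\ \Gamma_2<g\big).
\end{align*}
Take $g=3\ln n$, and apply the third part of Theorem~\ref{thm:main} and Lemma~\ref{lem:margin}.
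\end{proof}

Along any sequence of codes with $d/(\sqrt n\ln n)\to\infty$, the exact SO is thus close to zero or one with high probability, and the first two entries reveal which. The threshold $3\ln n$ depends on neither the code nor its rate. The statement holds below, at and above capacity, and in particular at noise levels where the BLER stays bounded away from both zero and one.

\section{Binary Linear Codes and the Limits of the Bounds}\label{sec:limits}

For random codebooks, the first rank alone already decides asymptotic correctness \cite{grand,smd}. We first show that this fails once the code is arbitrary, even if it is linear and operates below capacity. Any test based on $Q_1$ that accepts the decodings of a good code also accepts those of a code whose decodings are almost always wrong.

\begin{proposition}\label{prop:one}
Fix a BSC with $0<p<1/2$ and a rate $R>0$ below its capacity. Let $\mathcal T_n$ be any sets of ranks, and let $\code$ be any codes of rate $R$ with $P_e\to0$. There are linear codes $\code'$ of dimension $\lfloor nR\rfloor$ with $P_e\to1$ such that
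\[
 P_{\code'}(Q_1\in\mathcal T_n)\ge P_{\code}(Q_1\in\mathcal T_n)-o(1).
\]
\end{proposition}
\begin{proof}
Let $t\coloneqq\lfloor n^{1/3}\rfloor$. By the coding theorem for linear codes \cite[Sec.~6.2]{gallager}, there are linear codes of length $n-t$ and dimension $\lfloor nR\rfloor-t$ for which the transmitted word is the unique nearest codeword with probability $1-o(1)$. Form $\code'$ by inserting $t$ uncoded bits at a uniformly random set of positions. For every choice of positions, $P_e\ge1-(1-p)^t\to1$.

With probability $1-o(1)$, the sequence $Y^n-\ent1$ equals the sequence $\widetilde N^n$ obtained from $N^n$ by setting the inserted positions to zero. Averaged over the positions, $\widetilde N^n$ is exchangeable, and its weight is binomial with parameters $n-t$ and $p$. Its total variation distance from $N^n$ is then that between the two binomial weights, which is $O(t/\sqrt n)=o(1)$. So for some choice of positions,
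\[
 P_{\code'}(Q_1\in\mathcal T_n)\ge P(G(N^n)\in\mathcal T_n)-o(1).
\]
Finally, under $\code$ we have $Q_1=G(N^n)$ with probability $1-o(1)$.
\end{proof}

Example~\ref{ex:rep} showed that the bounds relative to the BLER are sharp. The bounds that do not involve the BLER also have the best possible exponent, again already for linear codes.

\begin{proposition}\label{prop:bch}
Fix an integer $t\ge1$. Use the extended primitive BCH code of length $n=2^m$ and designed distance $2t+2$ on the BSC with $p=(t+1)(\ln n)/n$. Put $g\coloneqq(2t+2)\ln\frac{1-p}p$ and $K\coloneqq\binom n{2t+1}$. As $n\to\infty$,
\[
 P(\cE_2(g))\ge n^{1-o(1)}e^{-g/2},\qquad
 P\big(\ent1\ne X^n,\ Q_2\ge KQ_1\big)\ge K^{-t/(2t+1)-o(1)}.
\]
\end{proposition}
\begin{proof}
The code has minimum distance at least $2t+2$ and redundancy $\rho\le mt+1$ \cite[Ch.~9]{ms}. Expanding the indicator of the code in characters gives
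\[
 P(N^n\in\code)=2^{-\rho}\sum_{z\in\code^\perp}(1-2p)^{\wt(z)}\ge\frac{n^{-t}}2 ,
\]
while $P(N^n=0)\le n^{-t-1}$. For large $n$, the noise is therefore a nonzero codeword with probability at least $n^{-t}/4$. In that case $\ent1=Y^n\ne X^n$, $\Gamma_2\ge g$, $Q_1=1$ and $Q_2\ge K$. It remains to note that $e^{-g/2}=n^{-t-1+o(1)}$ and $K=n^{2t+1+o(1)}$.
\end{proof}

Thus the factor $n$ in the third part of Theorem~\ref{thm:main} cannot be replaced by $n^{1-\eta}$ for any $\eta>0$. Since $t$ is arbitrary, no polynomial prefactor allows an exponent above $1/2$, either there or in Theorem~\ref{thm:rank}.

In Proposition~\ref{prop:bch} the channel changes with $n$. On a fixed channel one might still hope for $P(\cE_2(g))=O(e^{-g})$, which is what a calibrated $F_2$ would give. For nonlinear codes this is false.

\begin{proposition}\label{prop:star}
Fix a BSC with $0<p<1/2$ and reliability $\lambda$, and let $g=2j\lambda$ for an integer $j\ge1$. There is a sequence of codes with
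\[
 \liminf P(\cE_2(g))\ge e^{-1}\,e^{\lambda-g/2}.
\]
\end{proposition}
\begin{proof}
Let $w$ be even and large, $q\coloneqq P(T_w\ge w/2+2)$ and $B\coloneqq\lceil1/q\rceil$. Divide the positions into $B$ blocks of length $w$ and $B^2$ further positions. The code consists of the $B$ indicator vectors of the blocks and the $B^2$ unit vectors on the further positions. As $w\to\infty$, a unit vector is sent with probability tending to one. Given this, the weights of $Y^n$ on the blocks are independent copies of $T_w$.

Suppose that one block has weight at least $w/2+1+j$ and that all others have weight at most $w/2+1$. The indicator of that block is then within distance $\wt(Y^n)-2-2j$ of $Y^n$, and every other codeword is at distance at least $\wt(Y^n)-2$. So $\cE_2(g)$ occurs. By eq.~\eqref{eq:binom}, the probability of this configuration is
\[
 B\,P(T_w\ge w/2+1+j)\,(1-q)^{B-1}\xrightarrow{w\to\infty}e^{-1}e^{-(j-1)\lambda}.\qedhere
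\]
\end{proof}

Together with Theorem~\ref{thm:main}, this determines the supremum over all codes of the undetected error of the gap test, on every BSC and at every threshold $g=2j\lambda$, to within a factor $e$. It lies between $e^{\lambda-g/2-1}$ and $e^{\lambda-g/2}$.

\section{Conclusion}\label{sec:conclusion}

We showed that the confidence supplied by a late second codeword does not depend on a random codebook model. For every binary code on a BMS channel, wrong decodings with gap at least $g$ obey a bound proportional to $e^{-g/2}$ in which the size of the code does not appear, and this remains true conditioned on the soft information. The bound gives code-independent guarantees for Forney's approximation and for SOGRAND with an ML list of at least two entries. When the minimum distance grows faster than $\sqrt n\ln n$ and the log-likelihood ratio has finite nonzero variance, two entries asymptotically determine the exact posterior.

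Two questions remain open. The codes in Proposition~\ref{prop:star} are nonlinear, and we do not know whether all linear codes on a fixed channel satisfy $P(\cE_2(g))=O(e^{-g})$. We also do not know how far the distance condition in Theorem~\ref{thm:posterior} can be weakened. It enters only through Lemma~\ref{lem:margin}, so any sharper bound on the probability of a narrow correct decoding would extend the theorem.

\end{document}
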